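# Unlabeled Compressive Sensing from Arbitrary Fourier Samples in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study compressed sensing when the order of the measurements is unknown and the sensing matrix consists of $N$ arbitrary rows of the discrete Fourier transform of prime length $p$. Existing tractable estimators with guarantees need many measurements to be in their correct positions. We give deterministic polynomial-time algorithms that tolerate every permutation. Almost every $k$-sparse vector is recovered from $k+2$ measurements and two known correspondences, which is within one of the minimum for labeled data. Every $k$-sparse complex vector is recovered, up to an affine change of the row index, from $N>4k^3$ measurements. Four random known correspondences remove this ambiguity with high probability. If only $s$ measurements are misplaced or corrupted, any $2k+2s$ rows suffice. The case $s=0$ makes the $2k$-sample uniqueness theorem of Candès, Romberg and Tao algorithmic. The method expands each measurement at the prime above $p$ in a cyclotomic field, where its digits are low-degree polynomials in the unknown row index. The results concern the high-precision regime: the measurements must be accurate to $\mathrm{poly}(p)$ bits.

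## 1 Introduction

In unlabeled compressive sensing, a $k$-sparse vector $\boldsymbol\beta^*$ of length $p$ is to be estimated from $N<p$ measurements

$$\boldsymbol y=\boldsymbol{PA\beta}^*+\boldsymbol e^*+\boldsymbol w. \tag{1}$$

Here $\boldsymbol A$ is the sensing matrix, $\boldsymbol P$ is an unknown permutation matrix, $\boldsymbol e^*$ holds any gross errors, and $\boldsymbol w$ is small noise.

Uniqueness is well understood for generic matrices. Unnikrishnan et al. (2018) show that $2p$ measurements determine every vector, and Peng et al. (2021) show that $2k$ determine every $k$-sparse vector. Much less is known about computation. The lattice methods of Hsu et al. (2017) and Andoni et al. (2017) handle any permutation of high-precision Gaussian measurements, but need $N>p$. Gamarnik & Zadik (2018) need only one measurement, but assume rational entries with a known denominator. For real sparse vectors and $N<p$, the tractable estimators of Zhang & Li (2023) and Sresth et al. (2025) treat misplaced measurements as outliers. Their guarantees require a Gaussian matrix and a sparse permutation.

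**Fourier measurements and known correspondences:** Sresth et al. (2025) motivate the problem by image registration. There, $\boldsymbol A$ consists of the rows of a cosine transform at the feature points of an image, and an expert supplies a few correct matches. These rows are not generic, and their locations cannot be chosen. This raises two questions. Is recovery from such rows tractable when all the measurements are out of order? If so, how many known correspondences does it take?

Arbitrary Fourier rows are difficult even with labels. For prime $p$, any $2k$ rows determine every $k$-sparse vector (Tao, 2005; Candès et al., 2006, Theorem 1.1), but the decoder in that theorem is a combinatorial search. Prony's method needs rows in arithmetic progression. With $s$ gross errors, the decoder of Comer et al. (2012) uses $2k(2s+1)$ consecutive samples, and Kaltofen & Pernet (2014) study the gap between such counts and $2k+2s$. Convex methods use random rows. They need either randomly located errors (Li, 2013; Su, 2016) or at least of the order of $ks$ rows (Adcock et al., 2018).

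### 1.1 Our Contribution

The following results hold for **every** set of $N$ rows of the Fourier matrix of prime length.

1. **Arbitrary permutations, every signal.** For $N>4k^3$, we find all $k$-sparse vectors consistent with the data in polynomial time (Theorem 3). Four random known correspondences identify the true one with probability at least $1-k/N$. For random rows with $N$ small compared with $p$, none are needed. To our knowledge, this is the first polynomial-time guarantee for fully shuffled compressive Fourier measurements.

2. **An unlabeled uncertainty principle.** If two nonconstant $k$-sparse trigonometric polynomials on $\mathbb F_p$ have more than $2k^3$ coincidences of values, they differ by an affine change of variable (Theorem 2).

3. **Arbitrary permutations, almost every signal.** Here $k+2$ measurements and any two known correspondences suffice (Theorem 4). Even labeled recovery needs $k+1$.

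4. **Partial permutations and gross errors.** With $s$ wrong entries, $N\ge 2k+2s$ suffices, which is optimal for gross errors. One random known correspondence raises the tolerated number of misplaced entries to $N-2\sqrt{kN}$ (Theorem 1).

Several ingredients are classical. Expansion at the prime above $p$ is how Chebotarev's theorem is proved (Stevenhagen & Lenstra, 1996). Our rounding step adapts Frank & Tardos (1987), and our lifting follows Dixon (1982). We also use the interpolation method of Sudan (1997), the Frobenius method of Leonard & Pellikaan (2003), and the observation of Sidelnikov & Shestakov (1992) that a Reed–Solomon code reveals its evaluation points. The new steps are to decode the digits of Fourier measurements as Reed–Solomon codewords, and to prove that the curve traced by these digits determines the labels up to symmetry.

| Symbol | Meaning |
|---|---|
| $p$, $k$ | prime signal length, sparsity |
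| $X$, $N$ | set of row indices, its size |
| $m$ | number of known correspondences |
| $s$, $r$ | bounds on the numbers of wrong entries and of gross errors |
| $\nu$ | bound on the noise |
| $\omega$, $K$ | $e^{2\pi\mathrm i/p}$, the field $\mathbb Q(\omega)$ |
| $d_j$, $g_j$ | $j$-th digit, $j$-th digit polynomial |

Table 1: Notation.

## 2 Problem Formulation and Notations

We consider equation 1 under the following assumptions.

(C1) $p$ is an odd prime, and $\boldsymbol A=(\omega^{x\xi})_{x\in X,\,\xi\in\mathbb F_p}$ for a set $X\subseteq\mathbb F_p$ of size $N$. Thus $\boldsymbol{A\beta}$ lists the values on $X$ of
$$f_{\boldsymbol\beta}(x):=\sum_{\xi}\beta_\xi\,\omega^{\xi x}.$$
We call $f_{\boldsymbol\beta}$ $k$-sparse if $\boldsymbol\beta$ is.

(C2) $\boldsymbol\beta^*\in\mathbb C^p$ has at most $k<p$ nonzero entries, whose values are arbitrary.

(C3) $\|\boldsymbol e^*\|_0\le r$, $\|\boldsymbol{PA\beta}^*+\boldsymbol e^*-\boldsymbol{A\beta}^*\|_0\le s$, and $\|\boldsymbol w\|_\infty\le\nu$. The permutation, errors and noise may depend on $\boldsymbol A$ and $\boldsymbol\beta^*$. The bounds $k,r,s,\nu$ are given.

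(C4) For $m$ rows, we are told which entry of $\boldsymbol y$ they produced. These known correspondences are *random* if the rows are drawn uniformly from $X$ without replacement, after everything else is fixed.

The number $\nu>0$ and the real and imaginary parts of $\boldsymbol y$ are rational. *Polynomial time* means polynomial in $p$ and the bit length of the input. An algorithm *recovers* $\boldsymbol\beta^*$ if its output satisfies

$$\|\tilde{\boldsymbol\beta}-\boldsymbol\beta^*\|_\infty\le 2^{p^c}\nu, \tag{2}$$

where $c$ is an absolute constant. Thus noiseless measurements read to $b+p^c$ bits give $b$ bits of $\boldsymbol\beta^*$.

Chebotarev's theorem states that every square submatrix of $(\omega^{x\xi})$ is invertible (Tao, 2005). Hence two distinct $k$-sparse functions agree at no more than $2k-1$ points. Likewise, a nonconstant $k$-sparse function takes each value at most $k$ times.

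We first reduce to exact data over $K$. Call $(x,j)$ a *true pair* if $y_j-w_j=f_{\boldsymbol\beta^*}(x)$. All proofs are in the appendices.

**Lemma 1 (Reduction to exact data).** *Suppose that the true pairs involve at least $k$ distinct $x$. From $\boldsymbol y$ and $\nu$, one can compute in polynomial time a vector $\hat{\boldsymbol y}\in\mathbb Z[\omega]^N$ with the following properties.*

*(a) Some $\hat{\boldsymbol\beta}\in K^p$, supported within the support of $\boldsymbol\beta^*$, satisfies $f_{\hat{\boldsymbol\beta}}(x)=\hat y_j$ for every true pair.*

*(b) Given $\hat{\boldsymbol\beta}$, one can recover $\boldsymbol\beta^*$ in polynomial time.*

Next we define digits. Let $R=\mathbb Z_{(p)}[\omega]$, where $\mathbb Z_{(p)}$ denotes the rationals with denominator prime to $p$. This is a discrete valuation ring with uniformizer $\lambda=\omega-1$, and $R/pR=\mathbb F_p[\lambda]/(\lambda^{p-1})$. The valuation $\operatorname{val}(\alpha)$ is the exponent of $p$ in the norm of $\alpha$.

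Fix $u=\sum_{i=1}^{p-2}n_i\lambda^i$, where $n_i\in\{0,\dots,p-1\}$ represents $(-1)^{i-1}/i$ modulo $p$. This truncated logarithm of $\omega$ has valuation one, and

$$R/pR=\mathbb F_p[u]/(u^{p-1}),\qquad \omega^n\equiv\sum_{i=0}^{p-2}\frac{(nu)^i}{i!}\pmod p. \tag{3}$$

The *digits* $d_j(\alpha)\in\mathbb F_p$ of $\alpha\in R$ are defined by $\alpha\equiv\sum_{j=0}^{p-2}d_j(\alpha)u^j\pmod p$. They are additive and computable in polynomial time.

**Lemma 2 (Digits are polynomials).** *For $\boldsymbol\beta\in R^p$, put $\mu_i^{(\ell)}=\sum_\xi d_\ell(\beta_\xi)\xi^i$ and $\mu_i=\mu_i^{(0)}$, with $0^0=1$. Then for $j\le p-2$,*

$$d_j(f_{\boldsymbol\beta}(x))=g_j(x):=\sum_{i=0}^j\frac{\mu_i^{(j-i)}}{i!}\,x^i. \tag{4}$$

*In particular, $\deg g_j\le j$, with equality exactly when $\mu_j\neq0$. Moreover:*

*(a) If $\boldsymbol\beta$ is $k$-sparse and some entry is a unit, then $\mu_j\ne0$ for some $0\le j<k$.*

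*(b) If at most $k$ entries with $\xi\ne0$ are nonzero, and one of them is a unit, then any $k$ consecutive positive integers include a $j$ with $\mu_j\ne0$.*

We call $f_{\boldsymbol\beta}$ *normalized* if $\boldsymbol\beta\in R^p$ satisfies the hypothesis of (b).

For example, let $p=7$ and $f(x)=\omega^x+2\omega^{3x}$. Then $(\mu_0,\dots,\mu_3)=(3,0,5,6)$ and $(g_0,\dots,g_3)=(3,0,6x^2,x^3)$. The $\mu_j$ obey the recurrence with characteristic roots $1$ and $3$, which are the frequencies. Also $x=6g_3(x)/g_2(x)$ for $x\ne0$, so a measurement carries its own label. The next two sections develop these two observations.

## 3 Digit Lifting

By Lemma 2, the $j$-th digits of correctly labeled measurements form a Reed–Solomon codeword, whatever the rows are. Decoding the first $2k$ codewords gives the consecutive moments $\mu_0,\dots,\mu_{2k-1}$. Prony's method then gives the lowest digit of every entry of $\boldsymbol\beta$. We subtract this contribution and repeat.

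The input is a set of pairs $(x,y)$, in which an index $x$ may occur several times. Given a level $\ell$, a vector $\boldsymbol b$, and polynomials $G=(G_0,\dots,G_{2k-1})$ over $\mathbb F_p$ with $\deg G_j\le j$, we say that $(\boldsymbol b,G)$ *fits* $(x,y)$ if

$$\rho:=u^{-\ell}\big(y-f_{\boldsymbol b}(x)\big)\in R\quad\text{and}\quad d_j(\rho)=G_j(x)\ \text{ for all } j<2k. \tag{5}$$

We call $G$ a *witness* for $\boldsymbol b$ if $(\boldsymbol b,G)$ fits $t$ pairs with distinct $x$.

---

**Algorithm 1** Digit Lifting (D-Lift)

**Input:** $n$ pairs in $\mathbb F_p\times\mathbb Z[\omega]$, sparsity $k$, agreement $t$
**Parameter:** depth $L$, specified in the proof of Lemma 3

1. Multiply every $y$ by $u^{k-1}$, and set $\mathcal B_0=\{\boldsymbol 0\}$.
2. For $\ell=0,\dots,L-1$, each $\boldsymbol b\in\mathcal B_\ell$, and each witness $G$ for $\boldsymbol b$:
   - Find the $k$-sparse $\boldsymbol c\in\{0,\dots,p-1\}^p$ with $\sum_\xi c_\xi\xi^j=j!\,[x^j]G_j$ in $\mathbb F_p$ for all $j<2k$.
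   - If $\boldsymbol c$ exists and $\boldsymbol b+u^\ell\boldsymbol c$ is $k$-sparse, add this vector to $\mathcal B_{\ell+1}$.
3. For each $\boldsymbol b\in\mathcal B_L$, solve $f_{\boldsymbol\beta}(x)=y$ on the support of $\boldsymbol b$, using the pairs with $\operatorname{val}(y-f_{\boldsymbol b}(x))\ge L$.
4. Return the solutions that agree with at least $t$ pairs, divided by $u^{k-1}$.

---

### 3.1 Theoretical Guarantees for D-Lift

**Lemma 3 (List decoding).** *If $t^2>(2k-1)n$, then D-Lift runs in polynomial time. It returns every $k$-sparse $\boldsymbol\beta\in K^p$ with $f_{\boldsymbol\beta}(x)=y$ for at least $t$ of the $n$ pairs.*

**Theorem 1.** *Assume (C1)–(C4).*

*(a) If $N\ge2k+2s$, then $\boldsymbol\beta^*$ is recovered in polynomial time with no known correspondences.*

*(b) If $N-s\ge2\sqrt{kN}$, one can compute in polynomial time at most $2N/(N-s)$ estimates, one of which satisfies equation 2. If also $\boldsymbol e^*=\boldsymbol 0$, one random known correspondence identifies it with probability at least $1-4k/(N-s)$.*

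We make two observations.

1. Part (a) is optimal for gross errors. If $N<2k+2s$, two distinct $k$-sparse functions can agree on all but $2s$ rows, and $s$ errors then make them indistinguishable.
2. For $s=0$, part (a) recovers every $k$-sparse complex vector from any $2k$ of its Fourier coefficients.

## 4 Digit Curve Fitting

Under an arbitrary permutation, we no longer know the points at which the $g_j$ were evaluated. However, all digits of one measurement are evaluated at the same point. The measurements therefore give points on the curve $x\mapsto(g_1(x),g_2(x),\dots)$, and fitting a curve does not require the order of its points. Parametrizing the fitted curve leaves at most $k$ possible labels per measurement, which D-Lift can handle.

---

**Algorithm 2** Digit Curve Fitting (D-Curve)

**Input:** $\boldsymbol y\in\mathbb Z[\omega]^N$, sparsity $k$, agreement $t$

Set $D=2k^2$. Repeat steps 1–4 for every $j_0\le N$, $a\in\{1,\dots,k\}$ and $\theta\in\mathbb F_p$, and every integer $\sigma$ such that $0\le\operatorname{val}(y_j-y_{j_0})-\sigma\le k$ for some $j$.

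1. For each $j$ with $\eta_j:=u^{-\sigma}(y_j-y_{j_0})\in R$, form the point $\big(d_a(\eta_j),\ \sum_{i=1}^D\theta^id_i(\eta_j)\big)\in\mathbb F_p^2$.
2. Find a nonzero $Q(Y_1,Y_2)$ that vanishes at these points and uses only monomials $Y_1^iY_2^l$ with $ki+Dl<t$.
3. For each irreducible factor of $Q$, try to compute a polynomial parametrization $(G_1,G_2)$ by Lemma 5 in Appendix B.
4. For each polynomial $g(x)=G_1(\alpha(x-x_0)^n+\gamma)$ of degree $a$, with $\alpha,\gamma,x_0\in\mathbb F_p$ and $n\le k$, run D-Lift on $\{(x,y_j):g(x)=d_a(\eta_j)\}$.

Return all outputs of step 4, together with the constant functions $y_1,\dots,y_N$.

---

### 4.1 Theoretical Guarantees for D-Curve

An affine bijection $\varphi(x)=\alpha x+\gamma$ of $\mathbb F_p$ maps a $k$-sparse $f$ to the $k$-sparse function $f\circ\varphi$, which has the same range. The next theorem shows that this is the only ambiguity.

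**Theorem 2 (Unlabeled uncertainty principle).** *Let $p\ge2k^2+2$, and let $f,f':\mathbb F_p\to\mathbb C$ be nonconstant and $k$-sparse. There is a set $\Phi$ of at most $k$ affine bijections, each satisfying $f=f'\circ\varphi$, such that all but at most $2k^3$ solutions of*
$$f(x)=f'(x')$$
*have $x'=\varphi(x)$ for some $\varphi\in\Phi$.*

Our main result is the following.

**Theorem 3 (Every signal, every permutation).** *Assume (C1)–(C4), with $\boldsymbol P$ arbitrary.*

*(a) If $N-r>2\sqrt{k^3N}$, one can compute in polynomial time a list of estimates, one of which satisfies equation 2. Knowledge of $X$ is not required.*

*Now let $\boldsymbol e^*=\boldsymbol 0$ and $N>4k^3$.*

*(b) For every $X$, given $m\ge2$ random known correspondences, $\boldsymbol\beta^*$ is recovered in polynomial time with probability at least $1-k^2(2k/N)^{m-2}$. For $m=4$, this exceeds $1-k/N$.*

*(c) Let $X$ be a uniformly random set of size $N$. With probability at least $1-p^2(33kN/p)^{\lfloor N/(6k)\rfloor}$, every $k$-sparse $\boldsymbol\beta^*$ is recovered in polynomial time, under every permutation and with no known correspondences.*

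Typical signals need far fewer measurements.

**Theorem 4 (Almost every signal).** *Assume (C1)–(C4) with $\boldsymbol e^*=\boldsymbol 0$, $N\ge k+2$ and $m\ge2$. Let $\boldsymbol\beta^*$ have independent $\mathcal N(0,1)$ entries on any support of size $k$. With probability at least $1-2^{p^c}\nu$, it is recovered in polynomial time for every $X$, $\boldsymbol P$ and $\boldsymbol w$, and every choice of known correspondences.*

**Remarks on Theorems 2–4:**

1. The measurement counts do not depend on $p$. In Theorem 3(c), the failure probability is at most $p^{-3}$ when $k\ge4$ and $33kN\le\sqrt p$.
2. Theorem 3(a) allows any fixed fraction below one of the shuffled measurements to be replaced by arbitrary numbers, with $N=O(k^3)$.
3. Any $k$ labeled measurements can be fitted on every support of size $k$. So Theorem 4 is within one measurement of optimal.
4. One known correspondence does not suffice in Theorem 4. If $X=-X$ and the known row is $0$, then $f(-x)$ explains the data as well as $f(x)$.
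5. Contiguous Fourier submatrices are exponentially ill-conditioned (Barnett, 2022), so arbitrary rows force some sensitivity to noise. We do not claim that the factor $2^{p^c}$, or the exponent in $k^3$, is optimal.

## 5 Application to Cosine Measurements

The DCT-II of length $p$ has entries $\cos(\pi\xi(2i+1)/(2p))$ for $0\le i,\xi<p$, up to column scaling. Choose the sign for which $\pm(2i+1)=4x_i+1$ with $x_i$ an integer. The numbers $\pm(2i+1)$ cover each odd residue modulo $4p$ once, so $i\mapsto x_i\bmod p$ is a bijection. This is the reordering of Makhoul (1980), and it gives

$$\cos\frac{\pi\xi(2i+1)}{2p}=\tfrac12e^{\pi\mathrm i\xi/(2p)}\,\omega^{\xi x_i}+\tfrac12e^{-\pi\mathrm i\xi/(2p)}\,\omega^{-\xi x_i}.$$

A signal that is $k$-sparse in the DCT basis is therefore a $2k$-sparse function of $x_i$. Theorems 1 and 3 hold for arbitrary rows of this DCT, with $2k$ in place of $k$.

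## 6 Conclusion

For Fourier and cosine transforms of prime length, losing all the labels does not make high-precision sparse recovery intractable. The unordered values determine the signal up to an affine change of variable, and a constant number of known correspondences resolves that ambiguity. It remains open whether $O(k)$ shuffled measurements allow polynomial-time recovery of every signal. Composite lengths, the two-dimensional DCT used in image registration, and practical noise levels are not covered by our results.

## A Proofs of the Theorems

We use the following standard results. All the algorithms are deterministic.

- **(F1)** Given $n$ points of $\mathbb F_p^2$ and $t^2>\kappa n$, all polynomials of degree at most $\kappa$ through at least $t$ of them can be listed in time $\mathrm{poly}(n,p)$ (Guruswami & Sudan, 1999).
- **(F2)** A $k$-sparse $\boldsymbol c\in\mathbb F_p^p$ is determined by $\sum_\xi c_\xi\xi^j$, $0\le j<2k$, and can be computed in time $\mathrm{poly}(p)$ (Prony's method; Massey, 1969).
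- **(F3)** Bivariate polynomials over $\mathbb F_p$ can be factored in time polynomial in $p$ and the degree (Lenstra, 1985).
- **(F4)** Given rationals $\alpha_1,\dots,\alpha_n$ and $0<\delta<1$, one can find in polynomial time an integer $1\le q\le2^{n(n+1)/4}\delta^{-n}$ with every $q\alpha_i$ within $\delta$ of an integer (Lenstra et al., 1982, Proposition 1.39).
- **(F5)** A subfield of $\mathbb F_p(x)$ containing a nonconstant polynomial equals $\mathbb F_p(h)$ for a polynomial $h$, and $\mathbb F_p(h)\cap\mathbb F_p[x]=\mathbb F_p[h]$ (Lüroth's theorem; Schinzel, 2000, Chapter 1).

We also use the Johnson bound. Suppose that $M$ subsets of an $n$-set have size $t$ and pairwise intersections at most $\kappa$. Cauchy–Schwarz gives $M^2t^2/n\le Mt+M(M-1)\kappa$. Hence, if $t^2>\kappa n$,

$$M\le\frac{nt}{t^2-\kappa n}\le n^2. \tag{6}$$

By Lemma 1, it suffices to prove Theorems 1 and 3 for $\boldsymbol w=\boldsymbol 0$, $\boldsymbol y\in\mathbb Z[\omega]^N$ and $\boldsymbol\beta^*\in K^p$. The reduction preserves all true pairs and does not use the known correspondences.

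### A.1 Proof of Theorem 1

Pair the $j$-th row index with $y_j$, and run D-Lift with $t=N-s$.

For (a), we have $t\ge(N+2k)/2\ge\sqrt{2kN}$, so Lemma 3 applies. Any two outputs agree on at least $N-2s\ge2k$ rows and are therefore equal.

For (b), we have $t^2-(2k-1)N\ge t^2/2$. By equation 6, there are at most $2N/t$ outputs. Each false output agrees with the true function at a random row with probability less than $2k/N$. A union bound gives $4k/t$. ∎

### A.2 Proof of Theorem 2

We first reduce to coefficients in $K$. Choose a $K$-linear map from the $K$-span of the coefficients to $K$ that is nonzero on every nonzero difference between values of $f$ and $f'$, including two values of the same function. Such a map exists because $K$ is infinite. Applying it to the coefficients preserves all equalities and non-equalities among the values.

We may assume that a solution exists. By symmetry, we may also assume that the least valuation $\sigma$ of a coefficient at a nonzero frequency is attained by $f$. Subtract a common value from both functions and divide by $u^\sigma$. The nonconstant coefficients now lie in $R$. So do the constant ones, since each function has a zero. Thus $f$ is normalized.

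Let $g_j$ and $g_j'$ be the digit polynomials of the two functions, and let $D=2k^2$. By Lemma 2(b), $\deg g_a=a$ for some $1\le a\le k$. Every solution is a zero of

$$B_j(x,x'):=g_j(x)-g_j'(x'),\qquad 1\le j\le D,$$

and each $B_j$ has degree at most $D$.

If $g_a'$ is constant, there are at most $k$ choices of $x$, each with at most $k$ choices of $x'$. We then take $\Phi=\emptyset$.

Otherwise, every irreducible factor $C$ of $B_a$ over $\overline{\mathbb F}_p$ involves $x'$. Suppose that $C$ vanishes at more than $D\deg C$ solutions. By Bézout's theorem, $C$ divides every $B_j$. By Lemma 4 in Appendix B, $C$ is then a line $x'=\alpha x+\gamma$ with $\alpha\neq0$.

This line contains more than $2k$ solutions, so $\alpha,\gamma\in\mathbb F_p$. The original $k$-sparse functions $f(x)$ and $f'(\alpha x+\gamma)$ agree at these points and are therefore identical.

Let $\Phi$ consist of these lines, of which there are at most $\deg B_a\le k$. The other factors contain at most $kD=2k^3$ solutions in total. ∎

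### A.3 Proof of Theorem 3

**Part (a).** Run D-Curve with $t=N-r$, so that $t^2>4k^3N=2kDN$. Since $t\le N\le p$, we have $p\ge t>2kD$. In particular, the digits up to $D$ are defined.

Let $f=f_{\boldsymbol\beta^*}$, which we may assume is nonconstant. There is a set $J$ of $t$ indices with $y_j=f(x_j)$ for distinct $x_j$. We show that one pass of the loop finds $f$.

*Choice of $j_0$, $\sigma$ and $a$.* Take $j_0\in J$ and $\sigma=\min_{\xi\ne0}\operatorname{val}(\beta^*_\xi)$. Then $u^{-\sigma}(f-y_{j_0})$ is normalized. Let $g_i$ be its digit polynomials, and take $1\le a\le k$ with $\deg g_a=a$. Since $t>k$, some $j\in J$ has $g_a(x_j)\ne0$. For this $j$, we have $0\le\operatorname{val}(y_j-y_{j_0})-\sigma\le k$, so the algorithm tries this $\sigma$.

*Choice of $\theta$.* Put $g_\theta^*=\sum_{i=1}^D\theta^ig_i$. The equation $g_a(Z)=g_a(x)$ has at most $k$ roots $\varphi$ in an algebraic closure of $\mathbb F_p(x)$. If $g_i(\varphi)\ne g_i(x)$ for some $i\le D$, then $g^*_\theta(\varphi)=g^*_\theta(x)$ holds for at most $D$ values of $\theta$. Since $kD<p$, some $\theta\in\mathbb F_p$ avoids all these values. For this $\theta$, Lemma 4 gives

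$$g_a(\varphi)=g_a(x)\ \text{ and }\ g^*_\theta(\varphi)=g^*_\theta(x)\quad\Longrightarrow\quad\varphi\text{ is affine}. \tag{7}$$

*The field generated by the two coordinates.* By (F5), $\mathbb F_p(g_a,g_\theta^*)=\mathbb F_p(h)$ for a monic polynomial $h$ of degree $n\le k$. Both $g_a$ and $g_\theta^*$ are polynomials in $h$. By equation 7, every root of $h(Z)=h(x)$ is affine in $x$. Comparing the top homogeneous parts shows that the slopes of these roots are all the $n$-th roots of unity.

If $n>1$, take a root whose slope is primitive, and let $x_0$ be its fixed point. Invariance of $h$ under this map forces

$$h(x)=(x-x_0)^n+\text{constant}. \tag{8}$$

The coefficient of $x^{n-1}$ shows that $x_0\in\mathbb F_p$. Equation 8 also holds trivially for $n=1$.

*Fitting the curve.* The number of monomials with $ki+Dl<t$ is at least the area $t^2/(2kD)$ of the corresponding triangle. This exceeds $N$, so $Q$ exists. The polynomial $Q(g_a,g_\theta^*)$ has degree less than $t$ and vanishes at the $t$ points $x_j$. It is therefore zero.

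Some irreducible factor of $Q$, found by (F3), thus vanishes on $(g_a,g_\theta^*)$. Lemma 5 applies to this factor with $\tau=h$. It yields $G_1$ such that $g_a=G_1(\tau')$ for an affine function $\tau'$ of $h$. By equation 8, step 4 tries $g=g_a$.

*Decoding.* For $g=g_a$, step 4 forms at most $kN$ pairs, including the $t$ pairs $(x_j,y_j)$ with $j\in J$. Since $t^2>(2k-1)kN$, Lemma 3 returns $\boldsymbol\beta^*$.

There are polynomially many passes. We abandon any call to Lemma 5 that fails or exceeds its time bound, so the total time is polynomial.

**Part (b).** Keep only the outputs whose multiset of values on $X$ equals the data and which agree with the known correspondences. If $f$ is constant, it is the only survivor, because $N>k$.

Otherwise, every survivor $f'$ is nonconstant and has at least $N>2k^3$ coincidences with $f$. By Theorem 2, $f'=f\circ\varphi$ for an affine bijection $\varphi$.

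The first two known rows $x_1,x_2$ impose $f(\varphi(x_i))=f(x_i)$. This leaves at most $k$ choices for each $\varphi(x_i)$, and hence at most $k^2$ maps $\varphi$. Each $f'\ne f$ agrees with $f$ on fewer than $2k$ rows, which include $x_1$ and $x_2$. It therefore survives the other $m-2$ rows with probability at most $(2k/N)^{m-2}$. A union bound proves (b).

**Part (c).** Suppose that $f\circ\varphi\ne f$ has the same multiset of values on $X$ as $f$. Then $f(\varphi(x))=f(\pi(x))$ on $X$ for some permutation $\pi$ of $X$.

Apply Theorem 2 to the pair $(f,f)$. For more than $N/2$ points $x\in X$, we have $\pi(x)=\psi(\varphi(x))$, where $\psi$ is one of at most $k$ affine maps with $f\circ\psi=f$. None of the maps $\psi\circ\varphi$ is the identity, since $f\circ\varphi\ne f$. So some non-identity affine bijection $\chi$ sends more than $N/(2k)$ points of $X$ into $X$. This event depends only on $X$.

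Fix $\chi$, and put $M=\lfloor N/(6k)\rfloor$. We may assume $M\ge1$, so that $M\ge N/(12k)$. The map $\chi$ has at most one fixed point, and each pair $\{x,\chi(x)\}$ meets at most two others. Hence $X$ contains $M$ disjoint pairs of this form. The probability of this is at most

$$\binom pM\left(\frac Np\right)^{2M}\le\left(\frac{eN^2}{pM}\right)^M\le\left(\frac{33kN}p\right)^M.$$

There are fewer than $p^2$ maps $\chi$, which proves (c). ∎

### A.4 Proof of Theorem 4

For $k=1$, apply Theorem 1(a) to two known correspondences. Let $k\ge2$. Keep $k+2$ measurements, including two known ones, and let $x_1,\dots,x_{k+2}$ be their true row indices. Let $S$ be the support of $\boldsymbol\beta^*$. Let $U\subset K^{k+2}$ be the $k$-dimensional span of the vectors $(\omega^{\xi x_j})_j$, $\xi\in S$.

*Finding $U$.* The proof of Lemma 1 computes independent vectors $\boldsymbol v_1,\dots,\boldsymbol v_n\in U$, each of bit length $\mathrm{poly}(p)$. Their complex span is within $2^{\mathrm{poly}(p)}\nu$ of $\boldsymbol y$.

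If $n<k$, the inverse bound in that proof puts $\boldsymbol\beta^*$ within $2^{\mathrm{poly}(p)}\nu$ of a proper subspace of $\mathbb C^S$. Over all choices of the $x_j$ and $\boldsymbol v_i$, there are only $2^{\mathrm{poly}(p)}$ such subspaces.

A real standard Gaussian vector lies within Euclidean distance $\delta$ of a fixed proper complex subspace with probability $O(\delta)$. To see this, project onto the larger of the real and imaginary parts of a unit normal. A union bound shows that the $\boldsymbol v_i$ span $U$, except with probability $2^{p^c}\nu$.

*Reducing $U$ modulo $u$.* Gaussian elimination with pivots of least valuation gives a basis of $U$ with entries in $R$ that contains an identity submatrix. Its reduction modulo $u$ spans a $k$-dimensional code $\mathcal C\subset\mathbb F_p^{k+2}$.

Write a basis vector as $(u^{-\sigma}f_{\boldsymbol\beta}(x_j))_j$, where $\boldsymbol\beta\in R^S$ has a unit entry. Then $\sigma\ge0$, because the vector has a unit entry. Also $\sigma<k$ by Lemma 2(a), because some digit below $k$ is nonzero at some $x_j$. The reduction of this vector is $(g_\sigma(x_j))_j$. Comparing dimensions gives

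$$\mathcal C=\{(G(x_j))_j:\deg G<k\}. \tag{9}$$

*Finding the labels.* The dual of $\mathcal C$ is spanned by $(z_j)_j$ and $(z_jx_j)_j$, where $z_j=\prod_{l\ne j}(x_j-x_l)^{-1}$. Take coordinatewise ratios over the fewer than $p^4$ ordered bases of the dual, discarding those with a zero denominator. This lists fractional linear images $(x_j')$ of $(x_j)$, including $(x_j)$ itself. Keep those that generate $\mathcal C$ as in equation 9 and match the two known labels.

Suppose that a retained image is not affine. Since $\mathcal C$ contains $(x'_j)_j$ and the constants, it contains $(1/(x_j-\gamma))_j$ for some $\gamma$. Then $(x-\gamma)G(x)-1$ has $k+2$ roots for some $G$ of degree less than $k$, which is impossible. So the image is affine, and the two known labels force it to be the identity.

Finally, $S=\{\xi:(\omega^{\xi x_j})_j\in U\}$ by Chebotarev's theorem. Solving the labeled system on $S$ gives equation 2. ∎

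## B Lemmas

**Proof of Lemma 1.** Call $\boldsymbol z\in\mathbb Z[\omega]^N$ *short* if each of its Galois conjugates has $\ell_1$ norm at most $p!$. Write $\boldsymbol z\cdot\boldsymbol y=\sum_jz_jy_j$.

Fix a support $S$ with $|S|<p$ and a set $T$ of pairs $(x,j)$ involving at least $|S|$ distinct $x$. Consider the following condition on a vector $\boldsymbol v$:

$$\text{some $\boldsymbol\beta$ supported in $S$ has } f_{\boldsymbol\beta}(x)=v_j\text{ for all }(x,j)\in T. \tag{10}$$

By Chebotarev's theorem, this holds exactly when all minors of order $|S|+1$ of the augmented linear system vanish. Each minor has the form $\boldsymbol z\cdot\boldsymbol v$ with $\boldsymbol z$ short.

*Rounding.* Let $\mathcal Z$ be the set of short $\boldsymbol z$ with $|\boldsymbol z\cdot\boldsymbol y|\le p!\,\nu$. Put

$$\delta=\frac1{4p\cdot p!},\qquad q_0=2^{(pN)^2}(2/\delta)^{pN},\qquad\varepsilon=q_0\,p\cdot p!\,\nu.$$

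We build vectors $\boldsymbol v_1,\boldsymbol v_2,\ldots\in\mathbb Z[\omega]^N$ annihilated by $\mathcal Z$. Each will vanish at the earlier pivot coordinates and have a new pivot at which it is nonzero. There are therefore at most $N$ steps.

At each step, let $\boldsymbol y^\circ$ be the combination of the current vectors that agrees with $\boldsymbol y$ at the pivots. It is computed exactly in $K(\mathrm i)$. Stop if $\|\boldsymbol y-\boldsymbol y^\circ\|_\infty\le\varepsilon$.

Otherwise, divide $\boldsymbol y-\boldsymbol y^\circ$ by a rational at least $\varepsilon$ to obtain $\boldsymbol\rho$ with $1\le\|\boldsymbol\rho\|_\infty\le2$. Then $|\boldsymbol z\cdot\boldsymbol\rho|\le1/(q_0p)$ for all $\boldsymbol z\in\mathcal Z$.

Apply (F4) with accuracy $\delta/2$ to rational approximations, within $\delta/(2q_0)$, of the $pN$ numbers $\operatorname{Re}(\omega^a\rho_j)$. This gives integers $1\le q\le q_0$ and $n_{aj}$ with

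$$|n_{aj}-q\operatorname{Re}(\omega^a\rho_j)|\le\delta.$$

Set $v_j=\sum_{a\in\mathbb F_p}n_{aj}\omega^{-a}$. By orthogonality of characters, $|v_j-qp\rho_j/2|\le p\delta$. For $b\ne\pm1$, the conjugate of $v_j$ under $\omega\mapsto\omega^b$ has modulus at most $p\delta$.

Let $\boldsymbol z\in\mathcal Z$. The algebraic integer $\boldsymbol z\cdot\boldsymbol v$ and its complex conjugate have modulus at most $3/4$. Its other conjugates have modulus at most $1/4$. Its norm is therefore less than one in absolute value, so $\boldsymbol z\cdot\boldsymbol v=0$.

The vector $\boldsymbol v$ is nonzero, vanishes wherever $\boldsymbol\rho$ does, and has bit length $\mathrm{poly}(p)$. This completes the step.

*Combining the vectors.* Choose an integer $\Theta$ larger than $p!$ times the modulus of every conjugate of every entry of the $\boldsymbol v_i$. Put $\hat{\boldsymbol y}=\sum_i\Theta^i\boldsymbol v_i$.

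If a short $\boldsymbol z$ annihilates $\hat{\boldsymbol y}$, it annihilates every $\boldsymbol v_i$. Otherwise the first nonzero $\boldsymbol z\cdot\boldsymbol v_i$ would be divisible by $\Theta$ while all its conjugates had modulus below $\Theta$. Such a $\boldsymbol z$ therefore also annihilates $\boldsymbol y^\circ$.

*Part (a).* Take $S$ to be the true support and $T$ the set of true pairs. The forms defining equation 10 annihilate $\boldsymbol y-\boldsymbol w$, so they belong to $\mathcal Z$. Hence every $\boldsymbol v_i$ satisfies equation 10, and so does $\hat{\boldsymbol y}$.

*Part (b).* Take $S$ to be the support of $\hat{\boldsymbol\beta}$, and let $T$ consist of all pairs with $f_{\hat{\boldsymbol\beta}}(x)=\hat y_j$. Equation 10 holds for $\hat{\boldsymbol y}$, and hence for $\boldsymbol y^\circ$. Let $\tilde{\boldsymbol\beta}$ be the solution for $\boldsymbol y^\circ$.

The difference $\tilde{\boldsymbol\beta}-\boldsymbol\beta^*$ is supported within the true support. Its measurements have modulus at most $\varepsilon+\nu$ at all true pairs.

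A Fourier minor is a nonzero algebraic integer whose conjugates have modulus at most $p!$. Its own modulus is therefore at least $(p!)^{-(p-2)}$. So the inverse of any square Fourier submatrix has entries of modulus at most $(p!)^{p-1}$. Equation 2 follows. ∎

**Proof of Lemma 2.** Multiply the digit expansion of $\beta_\xi$ by equation 3 with $n=\xi x$. Summing over $\xi$ and collecting the coefficient of $u^j$ gives equation 4. Parts (a) and (b) follow from the invertibility of Vandermonde matrices. In (b), the frequency zero contributes nothing to $\mu_j$ for $j\ge1$. ∎

**Proof of Lemma 3.** We may assume $t\le\min(n,p)$, since otherwise there is no solution. Then $t\ge2k$, and $2k\le p-1$ because $p$ is odd. So all the digits used are defined.

*The lists stay small.* Entries of vectors in $\mathcal B_\ell$ have the form $\sum_{i<\ell}c_iu^i$ with $0\le c_i<p$. Distinct vectors in $\mathcal B_\ell$ are therefore distinct modulo $u^\ell$. We claim that distinct $(\boldsymbol b,G)$ and $(\boldsymbol b',G')$ fit a common pair for at most $2k-1$ values of $x$.

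This is clear if $\boldsymbol b=\boldsymbol b'$. Otherwise write $\boldsymbol b'-\boldsymbol b=u^{\ell-i}\boldsymbol\delta$, where $i\ge1$ and $\boldsymbol\delta\in R^p$ is $2k$-sparse with a unit entry. At a common pair, equation 5 gives $f_{\boldsymbol\delta}(x)=u^i(\rho-\rho')$.

By Lemma 2(a), some digit polynomial $g_j$ of $f_{\boldsymbol\delta}$ has degree exactly $j<2k$. Taking the $j$-th digit gives

$$g_j(x)=G_{j-i}(x)-G'_{j-i}(x),$$

where the right side is zero if $j<i$. The right side has degree less than $j$, which proves the claim.

By equation 6, there are at most $n^2$ pairs of a vector and a witness at each level. Hence $|\mathcal B_{\ell+1}|\le n^2$.

*Witnesses can be listed.* For a fixed $\boldsymbol b$, apply (F1) to each digit with $\kappa=2k-1$. Assemble $G$ one coordinate at a time, discarding any prefix that does not fit $t$ pairs with distinct $x$. By equation 6, at most $n^2$ prefixes survive each step.

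*Every solution is retained.* Let $\boldsymbol\beta\ne\boldsymbol 0$ be a solution for the rescaled data, and let $\sigma$ be the least valuation of its entries. By Lemma 2(a), one of its $t$ measurements has valuation at most $\sigma+k-1$. All the data have valuation at least $k-1$, so $\sigma\ge0$. Thus every solution lies in $R^p$.

Suppose that $\mathcal B_\ell$ contains the truncation $\boldsymbol b$ of $\boldsymbol\beta$ modulo $u^\ell$. Then $u^{-\ell}(\boldsymbol\beta-\boldsymbol b)\in R^p$ is $k$-sparse, and its digit polynomials form a witness for $\boldsymbol b$. By equation 4 and (F2), step 2 finds its lowest digit. So $\mathcal B_{\ell+1}$ contains the next truncation.

*A polynomial depth suffices.* Let $H\ge1$ bound the moduli of all conjugates of the rescaled data. Choose an integer $L>(p-1)\log_p((k+1)!\,H)$ of polynomial size.

By Cramer's rule, each $\beta_\xi$ and each residual $y-f_{\boldsymbol\beta}(x)$ is a quotient of two determinants over $\mathbb Z[\omega]$. All conjugates of the numerator have modulus at most $(k+1)!\,H$. Each of these numbers is therefore zero or has valuation below $L$.

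The truncation at level $L$ thus has the same support as $\boldsymbol\beta$, and step 3 selects exactly the pairs that $\boldsymbol\beta$ satisfies. By Chebotarev's theorem, the resulting linear system has the unique solution $\boldsymbol\beta$. All numbers involved have polynomial bit length. ∎

**Lemma 4 (Rigidity of the digit curve).** *Let $D=2k^2\le p-2$. Let $f$ be normalized. Let $f'$ have coefficients in $R$, at most $k$ of which are nonzero at nonzero frequencies. Denote their digit polynomials by $g_j$ and $g_j'$. If $\varphi$ is algebraic over $\overline{\mathbb F}_p(x)$ and*

$$g_j(x)=g'_j(\varphi)\qquad(1\le j\le D), \tag{11}$$

*then $\varphi=\alpha x+\gamma$ with $\alpha,\gamma\in\overline{\mathbb F}_p$ and $\alpha\ne0$.*

*Proof.* Take $1\le a\le k$ with $\mu_a\ne0$. By equation 11, $a':=\deg g_a'$ lies in $[1,a]$.

*Step 1: $a'=a$.* Extend the degree valuation to a field containing $\varphi$. Then $\deg\varphi=a/a'$.

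Let $\sigma$ be the least valuation of a coefficient of $f'$ at a nonzero frequency. Equation 4 gives $a'\le a-\sigma$, so $\sigma\le k-1$. The Vandermonde argument of Lemma 2(b), applied to the $\sigma$-th digits of these coefficients, gives a $j\in(D-k,D]$ with $\deg g_j'=j-\sigma$. Therefore

$$j\ge\deg g_j=\frac a{a'}(j-\sigma),$$

or $j(a-a')\le a\sigma\le k(k-1)$. Since $j>2k^2-k$, we must have $a'=a$.

*Step 2: expansion at infinity.* Substitute $Z=xZ_1$ in $g'_a(Z)=g_a(x)$ and divide by $x^a$. Modulo $1/x$, the resulting equation has $a$ distinct nonzero roots, since $a<p$. By Hensel's lemma, we may regard $\varphi$ as a Laurent series $\alpha x+\gamma+O(1/x)$ with $\alpha\ne0$.

Now replace every $g_j'(x)$ by $g_j'(\alpha x+\gamma)$. In the identity

$$\sum_ju^jg'_j(x)\equiv\sum_\xi\beta'_\xi\, e^{u\xi x}\pmod{p,\ u^{p-1}},$$

this multiplies $\beta'_\xi$ by $e^{u\xi\gamma}$ and replaces $\xi$ by $\alpha\xi$. So equation 4 remains valid, with frequencies and digits in $\overline{\mathbb F}_p$. We may therefore assume $\varphi=x+O(1/x)$, and it remains to show that $\varphi=x$.

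*Step 3: comparing coefficients.* Suppose that $\varphi=x+\eta x^{1-q}+O(x^{-q})$ with $\eta\ne0$ and $q\ge2$. Then

$$\varphi^i=x^i+i\eta x^{i-q}+O(x^{i-q-1}).$$

The coefficient of $x^j$ in equation 11 gives $\mu_j=\mu'_j$ for $1\le j\le D$. Since $D\ge2k$, the Vandermonde argument shows that $f$ and $f'$ share a nonzero frequency. So the union $\Xi$ of their nonzero frequencies has at most $2k-1$ elements.

If $q>a$, then $g_a'(\varphi)$ contains the negative power $x^{a-q}$ with coefficient $\eta\mu_a/(a-1)!\ne0$. This contradicts equation 11, so $q\le a\le k$.

For $q<j\le D$, the coefficient of $x^{j-q}$ in equation 11 gives

$$\Pi(j)\,\big(\mu^{(q)}_{j-q}-\mu'^{(q)}_{j-q}\big)=\eta\,\mu_j,\qquad \Pi(j):=(j-1)(j-2)\cdots(j-q+1).$$

Put $c_\xi=d_0(\beta_\xi)$, with $c_\xi=0$ outside the support of $f$. For suitable constants $b_\xi$, the last identity reads

$$\sum_{\xi\in\Xi}\big(b_\xi\Pi(j)-\eta c_\xi\big)\,\xi^j=0\qquad(q<j\le D). \tag{12}$$

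The left side obeys the linear recurrence with characteristic polynomial $\prod_{\xi\in\Xi}(z-\xi)^q$, whose order is at most $(2k-1)q$. It vanishes at $D-q\ge(2k-1)q$ consecutive integers, so it vanishes for all $j$.

The sequences $j^i\xi^j$ with $i<q$ and $\xi\in\Xi$ are linearly independent, because $q<p$. Hence $b_\xi\Pi=\eta c_\xi$ as polynomials, for every $\xi\in\Xi$. Since $\Pi$ is nonconstant, every $c_\xi$ is zero. This contradicts the assumption that $f$ is normalized. ∎

**Lemma 5 (Parametrization).** *Let $k<p$. Suppose that $H_1,H_2\in\mathbb F_p[\tau]$ generate $\mathbb F_p(\tau)$, with $1\le\deg H_1\le k$ and $\deg H_2\le D$. Let $Q_0$ be irreducible with $Q_0(H_1,H_2)=0$, and suppose that all its monomials $Y_1^iY_2^l$ satisfy $ki+Dl<p$. From $Q_0$, one can compute in time $\mathrm{poly}(p)$ polynomials $G_1,G_2$ such that $H_i=G_i(\tau')$ for some $\tau'\in\mathbb F_p[\tau]$ of degree one.*

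*Proof.* Identify $Y_i$ with $H_i$, and compute in the fraction field of $\mathbb F_p[Y_1,Y_2]/(Q_0)$, which is $\mathbb F_p(\tau)$. The element $\tau$ is integral over $\mathbb F_p[Y_1]$. So, after scaling, $Q_0$ is the monic minimal polynomial of $Y_2$ over $\mathbb F_p(Y_1)$. Its degree is $n=\deg H_1<p$, so it is separable. Put

$$\Delta=\frac{\partial Q_0}{\partial Y_2}\ne0,\qquad \frac{Q_0(Y_1,Z)}{Z-Y_2}=\sum_{l<n}b_lZ^l.$$

Both $\Delta$ and the $b_l$ are polynomials in $\tau$ of degree less than $p$. Lagrange interpolation over the conjugates of $Y_2$ gives, for every $\rho\in\mathbb F_p(\tau)$,

$$\Delta\rho=\sum_{l<n}\operatorname{Tr}(\rho\, b_l)\,Y_2^l, \tag{13}$$

where the trace is taken down to $\mathbb F_p(Y_1)$. The trace of a polynomial in $\tau$ is a polynomial in $Y_1$ of no larger degree.

Let $\mathcal M$ be the span of the monomials $Y_1^iY_2^l$ with $i<2p$ and $l<n$, and define

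$$V=\{\rho:\ \Delta\rho\in\mathcal M\ \text{ and }\ \Delta\rho^p\in\mathcal M\}.$$

By equation 13, $V$ contains $1$ and $\tau$. No $\rho\in V$ has a finite pole, because $\Delta\rho^p$ is a polynomial and $\deg\Delta<p$. Thus $V\subset\mathbb F_p[\tau]$.

The $p$-th power map is $\mathbb F_p$-linear. So $V$ is found by solving the linear system $M^p=\Delta^{p-1}M'$ for $M,M'\in\mathcal M$, and taking $\rho=M/\Delta$.

The $\tau$-degree of a nonzero $\rho\in V$ equals the degree of its norm in $Y_1$. It is therefore computable and at most $\mathrm{poly}(p)$. Whenever two basis elements have equal degree, subtract from one the multiple of the other that lowers its degree, trying all $p$ scalars. This ends in polynomial time with a basis of distinct degrees.

Since $\tau\in V$, one basis element $\tau'$ has degree one. Linear algebra then expresses $Y_1$ and $Y_2$ as polynomials in $\tau'$. ∎

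## References

B. Adcock, A. Bao, J. Jakeman, A. Narayan. Compressed sensing with sparse corruptions: fault-tolerant sparse collocation approximations. *SIAM/ASA J. Uncertainty Quantification*, 2018.

A. Andoni, D. Hsu, K. Shi, X. Sun. Correspondence retrieval. *COLT*, 2017.

A. Barnett. How exponentially ill-conditioned are contiguous submatrices of the Fourier matrix? *SIAM Review*, 2022.

E. Candès, J. Romberg, T. Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. *IEEE Trans. Inf. Theory*, 2006.

M. Comer, E. Kaltofen, C. Pernet. Sparse polynomial interpolation and Berlekamp/Massey algorithms that correct outlier errors in input values. *ISSAC*, 2012.

J. Dixon. Exact solution of linear equations using p-adic expansions. *Numer. Math.*, 1982.

A. Frank, É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 1987.

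D. Gamarnik, I. Zadik. High dimensional linear regression using lattice basis reduction. *NeurIPS*, 2018.

V. Guruswami, M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inf. Theory*, 1999.

D. Hsu, K. Shi, X. Sun. Linear regression without correspondence. *NeurIPS*, 2017.

E. Kaltofen, C. Pernet. Sparse polynomial interpolation codes and their decoding beyond half the minimum distance. *ISSAC*, 2014.

A. K. Lenstra. Factoring multivariate polynomials over finite fields. *J. Comput. Syst. Sci.*, 1985.

A. K. Lenstra, H. W. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.*, 1982.

D. Leonard, R. Pellikaan. Integral closures and weight functions over finite fields. *Finite Fields Appl.*, 2003.

X. Li. Compressed sensing and matrix completion with constant proportion of corruptions. *Constr. Approx.*, 2013.

J. Makhoul. A fast cosine transform in one and two dimensions. *IEEE Trans. ASSP*, 1980.

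J. Massey. Shift-register synthesis and BCH decoding. *IEEE Trans. Inf. Theory*, 1969.

L. Peng, B. Wang, M. Tsakiris. Homomorphic sensing: sparsity and noise. *ICML*, 2021.

A. Schinzel. *Polynomials with Special Regard to Reducibility*. Cambridge University Press, 2000.

V. Sidelnikov, S. Shestakov. On insecurity of cryptosystems based on generalized Reed–Solomon codes. *Discrete Math. Appl.*, 1992.

G. Sresth, S. Mulleti, A. Rajwade. Unlabeled compressive sensing under sparse permutation and prior information. *TMLR*, 2025.

P. Stevenhagen, H. W. Lenstra. Chebotarëv and his density theorem. *Math. Intelligencer*, 1996.

D. Su. Compressed sensing with corrupted Fourier measurements. arXiv:1607.04926, 2016.

M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. *J. Complexity*, 1997.

T. Tao. An uncertainty principle for cyclic groups of prime order. *Math. Res. Lett.*, 2005.

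J. Unnikrishnan, S. Haghighatshoar, M. Vetterli. Unlabeled sensing with random linear measurements. *IEEE Trans. Inf. Theory*, 2018.

H. Zhang, P. Li. Sparse recovery with shuffled labels: statistical limits and practical estimators. arXiv:2303.11233, 2023.
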